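\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\bn}{\mathbf n}
\newcommand{\bb}{\mathbf b}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\dv}{div}

\title{Stopping rules that give Bayesian credible sets exact frequentist coverage in curved exponential families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a stopping rule can turn a Bayesian credible set into an exact confidence set, with no change to the prior or to the set.
The model is a curved exponential family with polynomially decaying characteristic function. The prior is any smooth positive one, subject to tail conditions if the parameter space is not compact.
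One level is fixed in advance, the average sample size is large, and the coverage is exact at every point of a prescribed compact parameter set.
The result holds for highest density regions, for one-sided and unequal-tailed intervals with nuisance parameters, and, under a geometrical condition, for equal-tailed intervals.
The sample size is asymptotically proportional to a conformal factor obtained from a linear equation.
On a compact statistical manifold this factor is unique up to scale, and for a fixed reference measure such rules can match two levels only for a finite-dimensional family of priors.
The von Mises-Fisher, hyperboloid and Behrens-Fisher models serve as examples.
\end{abstract}

\section{Introduction}

A Bayesian credible set is computed from the likelihood and the prior, and the rule by which sampling was stopped does not enter into it. Its frequentist coverage does depend on that rule. This dependence is usually regarded as a difficulty of sequential inference. It also raises a question of design: can the experiment be stopped in such a way that the credible set of a given prior is an exact confidence set?

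For a fixed sample size $N$, agreement between credibility and coverage is the subject of the theory of probability matching priors (see Datta and Mukerjee (2004)). Welch and Peers (1963) showed in the scalar case that the Jeffreys prior reduces the coverage error of one-sided bounds from $O(N^{-1/2})$ to $O(N^{-1})$. Peers (1965) treated nuisance parameters, Hartigan (1966) two-sided intervals, and Ghosh and Mukerjee (1993) multiparameter highest density regions. In each case the prior has to solve a differential equation, and the agreement is asymptotic. The known cases of exact agreement rest on special structure of the model and the prior, chiefly group invariance (Lindley (1958), Severini, Mukerjee and Ghosh (2002)). For a given stopping rule, Woodroofe (1986) obtained expansions of averaged coverage, and Ye (1993), Sweeting (2001) and Sun and Berger (2008) studied how an objective prior should depend on the rule. Exact confidence statements by two-stage sampling go back to Stein (1945), whose interval is constructed for that purpose and is not derived from a posterior.

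Our starting point is the geometry of sequential experiments. Okamoto, Amari and Takeuchi (1991) showed that a stopping rule acts on a statistical manifold as a conformal transformation, whose gauge function $\nu$ is the expected sample size. Kumon, Takemura and Takeuchi (2011, 2014) determined when such a transformation flattens the manifold, and applied this to estimation and testing. Flattening asks one scalar function to annihilate a tensor, so that only special models qualify. The coverage error at one level is a single scalar function. One may therefore hope to remove it in every model, and to remove all of it rather than one term of its expansion.

We prove that this can be done in curved exponential families whose characteristic function decays polynomially. Fix a smooth positive prior, a level $\alpha$ and a compact parameter set. If the parameter manifold is not compact, assume the tail conditions of Section 2. Then for every large $n$ there is a stopping time $\tau_n$ of finite mean, with $\tau_n/n \to \nu$, under which the highest posterior density region has coverage exactly $\alpha$ at every point of the set. The same holds for one-sided and unequal-tailed intervals in the presence of nuisance parameters. For equal-tailed intervals we need a further geometrical condition, which is satisfied in one-parameter models and in the Behrens-Fisher problem. To our knowledge, exact matching for general priors has not been obtained before.

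On a compact manifold the coverage is exact on the whole model, and we also prove a converse. The gauge is unique up to a constant factor, and it is a weighted form of the gauge of Gauduchon (1984) in conformal geometry. Moreover, for a fixed reference measure, rules which have a gauge can match two levels only for a finite-dimensional family of priors.

The matching equations themselves are classical, and we derive them by the Bayesian argument of Woodroofe (1986) and Bickel and Ghosh (1990). What is new is the passage to exact coverage. We show that a two-stage rule can produce any prescribed small smooth coverage error with very high accuracy. The error of one rule is then cancelled by a much larger rule which is used very rarely, and this is repeated indefinitely. Exactness through rare long runs is familiar from Bernoulli factories (Keane and O'Brien (1994), Nacu and Peres (2005)), and the balance between a small low norm and a large high norm follows Moser (1961).

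Results quoted from the literature are called propositions below. Section 2 fixes the setting. Section 3 describes credible sets in large samples, and Section 4 derives and solves the equation for the gauge. Section 5 studies the coverage error of two-stage rules. Section 6 contains the main theorem and its converse. Section 7 gives examples, and Section 8 discusses what remains open.

\section{Preliminaries}

Let $X_1, X_2, \dots$ be independent observations in $\R^d$ whose density with respect to a $\sigma$-finite measure is $\exp \ell(u,x)$, where
\begin{align*}
\ell(u,x) = \theta(u)\cdot x - \psi(\theta(u)), \qquad u \in M .
\end{align*}
Here $M$ is a connected $m$-dimensional manifold without boundary, $1 \le m \le d$, and $\theta$ is a smooth embedding of $M$ into the interior of the natural parameter space of a minimal exponential family. We write $\eta(u) = E_u X_1$, and $\bar X_N$ for the mean of the first $N$ observations. The Kullback-Leibler divergence is
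\begin{align*}
D(u,v) = \ell(u,\eta(u)) - \ell(v,\eta(u)).
\end{align*}
The Fisher metric is $g_{ab}$, the skewness tensor is $T_{abc} = E_u[\partial_a\ell\,\partial_b\ell\,\partial_c\ell]$, and $T_a = T_{abc}g^{bc}$, with summation over repeated indices. The letters $C$ and $a$ denote positive constants which may change from line to line.

Let $\pi$ be a prior measure, possibly improper. We assume the following throughout.
\begin{quote}
(A1) On each compact subset of $M$, $|E_u e^{i\xi\cdot X_1}| \le C(1+|\xi|)^{-a}$ for all $\xi\in\R^d$.

(A2) The prior has a smooth positive density, and for each $u$ there is $t$ with $\int e^{-tD(u,v)}\pi(dv) < \infty$.
\end{quote}
The posterior given $\bar X_N = x$ is $\Pi_N(dv|x) \propto e^{N\ell(v,x)}\pi(dv)$. We consider two kinds of credible sets $C_N(x)$ of level $\alpha \in (0,1)$, each with its own tail condition.

\medskip\noindent
\textit{Regions.} Let $\lambda$ be a reference measure with smooth positive density. Then $C_N(x)$ is the set of posterior probability $\alpha$ on which $d\Pi_N/d\lambda$ is highest. The choice $\lambda = \pi$ gives likelihood regions.
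\begin{quote}
(A3) For each $u$ there is $t$ with $d\pi/d\lambda \le Ce^{tD(u,\cdot)}$.
\end{quote}
\textit{Intervals.} Let $M = H \times M'$, where $H$ is an open interval and $M'$ is a manifold of nuisance parameters, possibly a point. Let $h$ be the first coordinate and $q_\beta$ its posterior $\beta$-quantile, with $q_0 = -\infty$ and $q_1 = \infty$. Then
\begin{align*}
C_N(x) = \{u : q_{\alpha_1} < h(u) \le q_{\alpha_2}\}, \qquad \alpha_2 - \alpha_1 = \alpha .
\end{align*}
The interval is equal-tailed if $\alpha_1 + \alpha_2 = 1$. Take the density of $\pi$ with respect to the product of $dh$ and a smooth measure on $M'$.
\begin{quote}
(A3$'$) For each $u$ and each compact $H_0 \subset H$, every $h$-derivative of positive order of $\theta$, of $\psi\circ\theta$ and of the log prior density is $O(e^{tD(u,\cdot)})$ on $H_0\times M'$ for some $t$.
\end{quote}
If $M$ is compact, (A2) and (A3) hold for every smooth positive prior. For data at which the above descriptions do not define a set, any measurable convention may be used. The rules that we construct never stop at such data.

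We fix the set $S$ on which exact coverage is required. If $M$ is compact, then $S = M$. Otherwise $S$ is a compact domain with smooth boundary, and every compact set lies in such a domain. The norm of $C^r(S)$ is written $\|\cdot\|_r$. Stopping rules may be randomized unless we say otherwise.

\begin{definition}
The coverage error of a stopping rule $\tau$ is
\begin{align*}
b(u) = P_u\{u \in C_\tau(\bar X_\tau)\} - \alpha ,
\end{align*}
and $\tau$ is calibrating on $S$ if $b(u) = 0$ for all $u \in S$. A sequence $\tau_n$ has the gauge $\nu$, a positive continuous function, if $\tau_n \ge \sqrt n$ and
\begin{align}\label{eq:gauge}
\sup_{u\in S} E_u\Big[\,\Big|\frac{\tau_n}{n} - \nu(u)\Big| + \Big|\frac{n}{\tau_n} - \frac{1}{\nu(u)}\Big|^2\,\Big] \to 0 .
\end{align}
\end{definition}

We often use the bound $P_u\{|\bar X_N - \eta(u)| > \delta\} \le Ce^{-aN}$, which is uniform on compact sets. We also need two standard results. The first is the Edgeworth expansion for densities (Bhattacharya and Ranga Rao (1976), Section 19).

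\begin{proposition}\label{prop:edge}
Fix $r$ and let $u$ range over a compact set. For large $N$, the vector $\sqrt N(\bar X_N - \eta(u))$ has a $C^r$ density $f_N$ whose derivatives up to order $r$ are uniformly bounded in $L^1$, and uniformly in $u$
\begin{align*}
\int (1+|z|)^r \Big| f_N(z) - \varphi_u(z)\sum_{i<r} N^{-i/2}Q_i(z,u) \Big|\,dz = O(N^{-r/2}).
\end{align*}
Here $\varphi_u$ is the limiting normal density, and the $Q_i$ are polynomials in $z$ with coefficients smooth in $u$.
\end{proposition}

The uniformity and the derivative bounds come from the usual Fourier inversion. Indeed, (A1) and the nondegeneracy of the covariance give $|E_ue^{i\xi\cdot X_1}| \le (1+|\xi|^2)^{-a}$ on compact sets. Hence, for any $s$, each derivative of the Fourier transform of $f_N$ is $O((1+|\xi|)^{-s})$, uniformly in $u$ and in large $N$.

The second result combines the maximum principle, the Fredholm alternative and elliptic $L^q$ estimates (cf.\ Gilbarg and Trudinger (1983), Gauduchon (1984)).

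\begin{proposition}\label{prop:ell}
Let $\cA$ be a second-order elliptic operator with smooth real coefficients on a compact connected manifold without boundary, with $\cA 1 = 0$. Let $\cA^*$ be its adjoint with respect to a smooth positive measure $\pi$. Then the distributional kernel of $\cA^*$ is spanned by one smooth positive function. There is a linear operator $\cR$, bounded on every $C^r$, such that $\cA^*\cR e = e$ whenever $\int e\,d\pi = 0$.
\end{proposition}

\section{Local geometry of credible sets}

Put $\epsilon = N^{-1/2}$ and regard it as a real variable. A function defined for $0 \le \epsilon < \epsilon_0$ will be called smooth if, for every $r$, it is of class $C^r$ when $\epsilon_0$ is small enough.

\begin{lemma}\label{lem:form}
For each $u_0$ there is an open neighborhood $O$ of $\eta(u_0)$ on which the maximum likelihood estimate $\hat u(x)$ is unique and smooth. For $x\in O$ and small $\epsilon$ the posterior is proper, and the following hold.
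\begin{quote}
(i) For regions, there are neighborhoods $V' \Subset V$ of $u_0$ and a smooth $\R^m$-valued function $Y(u,x,\epsilon)$, $u \in V$, such that
$C_N(x) = \{u \in V : |Y| \le \epsilon\} \subset V'$.

(ii) For intervals and fixed $\beta\in(0,1)$, the function $Y(u,x,\epsilon) = h(u) - q_\beta$ is smooth.
\end{quote}
In both cases $\partial_x Y$ is surjective, and $Y(u,\eta(u),0) = 0$ whenever $\eta(u)\in O$.
\end{lemma}

\begin{proof}
Let $V'$ be any neighborhood of $u_0$. Outside $V'$ the distance $|\theta(v)-\theta(u_0)|$ is bounded below, so convexity gives $D(u_0,v) \ge a|\theta(v) - \theta(u_0)|$ there. Since
\begin{align*}
\ell(v,x)-\ell(u_0,x) = -D(u_0,v) + (\theta(v)-\theta(u_0))\cdot(x-\eta(u_0)),
\end{align*}
we have, for $x$ close enough to $\eta(u_0)$,
\begin{align}\label{eq:tail}
\ell(v,x) - \ell(u_0,x) \le -\tfrac12 D(u_0,v) \le -a \qquad (v\notin V').
\end{align}

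For intervals put $\lambda = \pi$. In both cases the posterior is proportional to $e^{N\Psi}\lambda$, where $\Psi = \ell + \epsilon^2\log(d\pi/d\lambda)$. The Morse lemma with parameters gives coordinates $y(v,x,\epsilon)$ on a neighborhood $V$ of $u_0$ in which
\begin{align*}
\Psi = \max_V\Psi - \tfrac12|y|^2 .
\end{align*}
For intervals we apply it first on the level sets of $h$ and then to the profile likelihood, so that $y^1$ is an increasing function of $h$ for each $x$. Differentiating $y(u,\eta(u),0)=0$ shows that $\partial_xy$ is surjective if $V$ and $O$ are small. Choose $V'\Subset V$, and shrink $O$ so that (\ref{eq:tail}) holds and the point $y=0$ stays in a compact part of $V'$. The assertion on $\hat u$ follows. Since $\hat u(\eta(u))=u$, we may also suppose that $\partial_x\hat u$ is surjective.

Split the measure $e^{N\Psi}\lambda$ by a smooth cutoff which is supported in $V$ and equals one on $V'$. Up to a common factor, the inner part in the variable $z = y/\epsilon$ is
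\begin{align}\label{eq:laplace}
J(\epsilon z,x,\epsilon)\,\varphi(z)\,dz .
\end{align}
Here $\varphi$ is the standard normal density, and $J$ is smooth, compactly supported in $y$, and equal to $d\lambda/dy$ near $y=0$. By (\ref{eq:tail}) and (A2), the outer part has mass $O(e^{-aN})$. So has each derivative of this mass in $(x,\epsilon)$, because differentiation produces only factors bounded by powers of $N$ and $D(u_0,v)$.

For intervals we also need the outer mass of $\{h\le q\}$ as a function of $q$. By (A3$'$), each derivative of the outer density in $(h,x,\epsilon)$ has $L^1(H_0\times M')$ norm $O(e^{-aN})$ for large $N$. Integrating over $M'$ and using the Sobolev inequality, we see that each derivative of this mass in $(q,x,\epsilon)$ is $O(e^{-aN})$.

Consequently the posterior probability of the ball $\{|y|\le\epsilon r\}$ is smooth in $(r,x,\epsilon)$. The same holds for the set $\{h\le q\}$, where $q$ corresponds to $y^1=\epsilon r$. At $\epsilon=0$ these are normal probabilities with positive derivative in $r$. By the implicit function theorem, the value $r(x,\epsilon)$ which gives a prescribed probability is smooth. This proves (ii), where $q_\beta = h(\hat u(x))$ at $\epsilon=0$. For regions, (\ref{eq:tail}) and (A3) show that the posterior density off $V$ is lower than on the ball. So the ball is $C_N(x)$, and we take $Y=y/r(x,\epsilon)$.
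\end{proof}

Let $G$ be the union of the sets $O$. It is an open neighborhood of $\eta(M)$. For a bounded function $f$ on $M$ define
\begin{align*}
\Gamma_Nf(x) = \int f(v)\big(\ind\{v\in C_N(x)\}-\alpha\big)\,\Pi_N(dv|x).
\end{align*}
The posterior does not depend on the stopping rule. Hence, when $\pi$ is a probability measure, every almost surely finite rule satisfies
\begin{align}\label{eq:bayes}
\int f\,b\,d\pi = E^\pi\big[\Gamma_\tau f(\bar X_\tau)\big],
\end{align}
where $E^\pi$ refers to the joint law of the parameter and the data.

We now name the leading term of $\Gamma_N$. Let $\pi_g$ and $\lambda_g$ be the densities of $\pi$ and $\lambda$ with respect to the Riemannian volume, and let $\Delta_g$ be the Laplacian. For intervals, let $\gamma_u(s)$ be the curve through $u$ formed by the local minimizers of $D(u,\cdot)$ on the level sets of $h$. We parametrize it so that $D(u,\gamma_u(s))=s^2/2$ and $h$ increases. Its initial velocity is the unit normal $\bn=\nabla h/|\nabla h|$.

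\begin{definition}
The matching operator $\cA$ and its order $p$ are
\begin{align*}
\cA f &= \Delta_g f + g^{ab}\big(\tfrac12T_a+2\partial_a\log\lambda_g\big)\partial_bf, & p&=2 &&\text{(regions)},\\
\cA f(u) &= (f\circ\gamma_u)'(0) = \bn f(u), & p&=1 &&(\alpha_1+\alpha_2\ne1),\\
\cA f(u) &= (f\circ\gamma_u)''(0) = (\bn^2+\bb)f(u), & p&=2 &&(\alpha_1+\alpha_2=1).
\end{align*}
The last line defines a smooth vector field $\bb$.
\end{definition}

\begin{lemma}\label{lem:cov}
Let $f\in C_c^\infty(M)$. The following hold locally uniformly for $x\in G$.
\begin{quote}
(i) $N^{p/2}\Gamma_Nf(x)\to\kappa A_f(x)$, where $A_f$ is continuous, $A_f(\eta(u))=\cA f(u)$, and the constant $\kappa\neq0$ depends only on $m$ and the levels.

(ii) Consider regions of two different levels, and mark the quantities of the second level by a prime. Then
\begin{align*}
N^2\big(\Gamma_Nf/\kappa-\Gamma'_Nf/\kappa'\big)(x)\to\kappa_*\tilde A_f(x).
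\end{align*}
Here $\kappa_*\ne0$, $\tilde A_f$ is continuous, and $\tilde A_f(\eta(u))=\tilde\cA f(u)$, where $\tilde\cA$ is an elliptic operator of order four determined by the model and $\lambda$.
\end{quote}
\end{lemma}

\begin{proof}
We first treat regions. Since $\Gamma_N1=0$, we may replace $f$ by $F=f-f|_{y=0}$. Put
\begin{align*}
\kappa_j(r)=\int|z|^{2j}\big(\ind\{|z|\le r\}-\alpha\big)\varphi(z)\,dz .
\end{align*}
Taylor expansion in (\ref{eq:laplace}) and averaging over spheres give
\begin{align}\label{eq:pizzetti}
\big(J+O(\epsilon^2)\big)\Gamma_Nf
=\frac{\epsilon^2\kappa_1(r)}{2m}\Delta_y(FJ)+\frac{\epsilon^4\kappa_2(r)}{8m(m+2)}\Delta_y^2(FJ)+O(\epsilon^6).
\end{align}
Here $r=r(x,\epsilon)$, all functions are evaluated at $y=0$, and the factor on the left does not depend on $\alpha$. Let $r_\alpha$ be the zero of $\kappa_0$, and let $f_{\chi^2}$ be the chi-square density with $m$ degrees of freedom. Integration by parts gives
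\begin{align*}
\kappa_1(r_\alpha)=-2r_\alpha^2f_{\chi^2}(r_\alpha^2),\qquad
\kappa_2(r_\alpha)=(r_\alpha^2+m+2)\,\kappa_1(r_\alpha).
\end{align*}
So the limit in (i) holds with $\kappa=\kappa_1(r_\alpha)/(2m)$ and $A_f=\Delta_y(FJ)/J$ at $\epsilon=0$.

To evaluate $A_f(\eta(u))$, note that it is the limit of $2N$ times the mean of $f-f(u)$ under the probability measure proportional to $e^{-ND(u,\cdot)}\lambda$. In Riemannian normal coordinates at $u$,
\begin{align*}
D(u,v)=\tfrac12|v|^2-\tfrac1{12}T_{abc}v^av^bv^c+O(|v|^4).
\end{align*}
Under that measure, $NE[v^a]\to\frac14T_a+\partial_a\log\lambda_g$ and $NE[v^av^b]\to\delta^{ab}$. This gives $\cA f(u)$.

For (ii), the equation which determines $r$ reads
\begin{align*}
\kappa_0(r)J+\frac{\epsilon^2\kappa_1(r)}{2m}\Delta_yJ=O(\epsilon^4).
\end{align*}
Since $d\kappa_1/dr=r^2\,d\kappa_0/dr$, it follows that
\begin{align*}
\frac{\kappa_1(r)}{\kappa_1(r_\alpha)}=1-\frac{\epsilon^2r_\alpha^2\,\Delta_yJ}{2mJ}+O(\epsilon^4).
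\end{align*}
Insert this in (\ref{eq:pizzetti}), divide by $\kappa$, and subtract the same expression for the second level. The terms which do not involve $r_\alpha$ cancel. We obtain (ii) with $\kappa_*=r_\alpha^2-r_{\alpha'}^2$ and
\begin{align*}
\tilde A_f=\frac{\Delta_y^2(FJ)}{4(m+2)J}-\frac{\Delta_yJ\,\Delta_y(FJ)}{2mJ^2}\qquad(\epsilon=0).
\end{align*}
At $x=\eta(u)$ the quantities $\Delta_y^j(FJ)$ and $\Delta_y^jJ$ are constant multiples of coefficients in the Laplace expansions of $\int Fe^{-ND(u,\cdot)}d\lambda$ and $\int e^{-ND(u,\cdot)}d\lambda$. So $\tilde\cA$ is determined by $D$ and $\lambda$. Its principal part is a positive multiple of $\Delta_g^2$.

We next treat intervals. By (\ref{eq:laplace}), the posterior law of $z$ is $N(\epsilon\mu,I)$ with $\mu=\nabla_y\log J$, up to an error $O(\epsilon^2)$ in total variation with any polynomial weight. Hence the $\beta$-quantile of $z^1$ is $z_\beta+\epsilon\mu^1+O(\epsilon^2)$, where $z_\beta$ is the normal quantile. Now $\Gamma_Nf$ is the posterior covariance of $f$ and the indicator of $C_N$. Expanding $f$ in $y=\epsilon z$, we obtain
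\begin{align*}
\Gamma_Nf=\epsilon\,\{\varphi(z_{\alpha_1})-\varphi(z_{\alpha_2})\}\,\partial_{y^1}f+O(\epsilon^2).
\end{align*}
The constant in braces vanishes only in the equal-tailed case. In that case symmetry shows that the covariance of each $z^i$ with the indicator is $O(\epsilon^2)$, and so
\begin{align*}
\Gamma_Nf=-\epsilon^2z_{\alpha_2}\varphi(z_{\alpha_2})\,\partial_{y^1}^2f+O(\epsilon^3).
\end{align*}
For $x=\eta(u)$ the $y^1$-axis is the curve $\gamma_u$, which proves (i).
\end{proof}

\section{Conformal transformation of the matching equation}

Let $\cA^*$ be the formal adjoint of $\cA$ with respect to $\pi$. By (\ref{eq:bayes}) and Lemma \ref{lem:cov}, we expect a rule with $\tau\approx n\nu(u)$ to have a coverage error close to $\kappa n^{-p/2}\cA^*(\nu^{-p/2})$. We therefore consider the \textit{gauge equation}
\begin{align}\label{eq:ge}
\cA^*\big(\nu^{-p/2}\big)=0\quad\text{on } S .
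\end{align}
For constant $\nu$ it is the classical condition for $\pi$ to be a matching prior. In general it says that $\pi_*=\nu^{-p/2}\pi$ is a matching prior on $S$, so that
\begin{align*}
\nu=(d\pi/d\pi_*)^{2/p}.
\end{align*}

For regions the equation has a conformal meaning. Introduce the one-form
\begin{align*}
\omega_a=\partial_a\log(\pi_g/\lambda_g^2)-\tfrac12T_a .
\end{align*}
Then $\cA^*w=\dv_\pi\{g^{ab}(\partial_bw+w\omega_b)\}$, where $\dv_\pi$ is the divergence with respect to $\pi$. The conformal transformation studied by Kumon, Takemura and Takeuchi (2011) is
\begin{align*}
\bar g_{ab}=\nu g_{ab},\qquad
\bar T_{abc}=\nu(T_{abc}+g_{ab}s_c+g_{bc}s_a+g_{ca}s_b),\qquad s_a=\partial_a\log\nu .
\end{align*}
It multiplies $\pi_g$ and $\lambda_g$ by $\nu^{-m/2}$ and adds $(m+2)s_a$ to $T_a$. Hence $\bar\omega_a=\omega_a-s_a$, so that $(g,\omega)$ defines a Weyl structure, and (\ref{eq:ge}) becomes
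\begin{align}\label{eq:gaud}
\dv_\pi(\bar g^{ab}\bar\omega_b)=0 .
\end{align}
This is the gauge condition of Gauduchon, with the prior in place of the Riemannian volume.

We need a positive solution of (\ref{eq:ge}), and we also need to solve the inhomogeneous equation.

\begin{theorem}\label{thm:solve}
Suppose that the credible sets are of one of the following types.
\begin{quote}
(a) Regions.

(b) Intervals with $\alpha_1+\alpha_2\ne1$, including one-sided bounds.

(c) Equal-tailed intervals, where $\bb$ is everywhere a multiple of $\bn$.

(d) Equal-tailed intervals, where some smooth function $\phi$ on $M$ satisfies $\bn\phi=0$ and $\cA\phi>0$.
\end{quote}
Then for every $r_0\ge2$ the following hold.
\begin{quote}
(i) Equation (\ref{eq:ge}) has a positive solution $\nu\in C^{r_0}(M)$.

(ii) There is a linear operator $\cR$, continuous from $C^r(S)$ to $C^r(M)$ for $0\le r\le r_0$, such that $\cA^*\cR e=e$ on $S$ for $e\in C^2(S)$. If $M$ is compact, this identity is asserted when $\int e\,d\pi=0$.
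\end{quote}
\end{theorem}

Condition (c) always holds when $m=1$. Condition (d) asks for a nuisance parameter, orthogonal to $h$, which has positive second derivative along each curve $\gamma_u$ at $u$.

\begin{proof}
When $M$ is not compact, we extend functions on $S$ to compactly supported functions on $M$ by a linear operator bounded on every $C^r$ (Seeley (1964)).

We begin with (a). For compact $M$ the assertion is Proposition \ref{prop:ell}. Otherwise, take the double of a connected compact smooth domain which contains $S$ in its interior. Extend $\cA$ and $\pi$ from a neighborhood of $S$ to the double, keeping $\cA$ elliptic with $\cA1=0$. Extend $e$ as well, and make its integral zero by subtracting a multiple of a fixed function supported outside $S$. Proposition \ref{prop:ell} gives the required solutions near $S$, and we continue them to $M$ by a cutoff, keeping $\nu$ positive.

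For (b) and (c), we first solve $\bn w=e$. Let $S_1$ be a compact neighborhood of $S$. Let $\Phi_s$ be the flow of $\bn$ multiplied by a nonnegative compactly supported function equal to one on $S_1$. Choose a smooth $\rho\ge0$ with $\rho=0$ on $S$ and $\rho=1$ off $S_1$. Choose a smooth $\vartheta$ with $\vartheta(0)=1$ and $\vartheta=0$ on $[1,\infty)$. Put
\begin{align*}
\cR_0e(u)=\int_0^\infty e(\Phi_{-s}u)\,\vartheta\Big(\int_0^s\rho(\Phi_{-t}u)\,dt\Big)ds .
\end{align*}
The function $h$ is monotone along the flow, and its rate of increase is bounded below in $S_1$. So orbits spend a bounded total time in $S_1$, and the integration extends over a bounded range of $s$. Thus $\cR_0$ is continuous on every $C^r$. Differentiation along the flow gives $\bn\cR_0e=e$ on $S$, because $\rho$ vanishes there.

For any smooth function $f_1$, the positive function $w=\exp(-\cR_0f_1)$ now solves $(\bn+f_1)w=0$ on $S$, and $e\mapsto w\cR_0(e/w)$ is a right inverse of $\bn+f_1$. In case (b), $-\cA^*$ has this form. In case (c), $\cA^*$ is a product of two such operators. We compose their right inverses, and take a positive solution for the right-hand factor.

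In case (d), write $\cA^*=\cL+f_0$, where $\cL=\bn^2+f_1\bn-\bb$ and $f_0,f_1$ are smooth functions. Since $\bn\phi=0$, we have $\bb\phi=\cA\phi>0$ and
\begin{align*}
e^{-\Lambda\phi}\cA^*(e^{\Lambda\phi}w)=(\cL+f_0-\Lambda f_2)w,\qquad f_2=\bb\phi .
\end{align*}
Modify the coefficients outside a neighborhood of $S$, so that the vector fields and $f_0$ have compact support, while $f_2\ge a$ is constant outside a compact set. Let $\xi_s$ be the diffusion with generator $\cL$ started at $u$, and put
\begin{align*}
\mathcal Ge(u)=\int_0^\infty E\Big[e(\xi_s)\exp\int_0^s(f_0-\Lambda f_2)(\xi_t)\,dt\Big]ds .
\end{align*}
Each moment of each derivative of $\xi_s$ with respect to $u$ is $O(e^{Cs})$ (cf.\ Kunita (1990), Chapter 4), and $C$ does not depend on $\Lambda$. So for $r\le r_0$ the derivatives of order $r$ of the integrand are at most
\begin{align*}
C(1+\Lambda s)^re^{(C-a\Lambda)s}\|e\|_{C^r}.
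\end{align*}
For large $\Lambda$, the operator $\mathcal G$ is therefore bounded on these spaces, and the Feynman-Kac formula gives $(\cL+f_0-\Lambda f_2)\mathcal Ge=-e$. This proves (ii).

For (i), take a smooth $e\ge0$ which vanishes exactly on $S$ and is constant outside a compact set. The diffusion leaves $S$ almost surely, since $\cL e^{th}>0$ on $S$ for large $t$. Hence $\mathcal Ge>0$, and $\nu^{-1}=e^{\Lambda\phi}\mathcal Ge$ solves (\ref{eq:ge}).
\end{proof}

\section{Coverage error of two-stage rules}

We shall correct coverage errors by solving differential equations, so these errors must be smooth functions of the parameter. Even an exponentially small irregular part cannot be ignored. For this reason we stop only when the sample mean lies in $G$.

\begin{lemma}\label{lem:smooth}
Fix $r$ and $\chi\in C_c^\infty(G)$. For all large $N$ and every statistic $0\le W\le1$ of the first $\lfloor N/2\rfloor$ observations, the function
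\begin{align*}
I(u)=E_u\big[W\chi(\bar X_N)\big(\ind\{u\in C_N(\bar X_N)\}-\alpha\big)\big]
\end{align*}
belongs to $C^r(S)$ and satisfies $\|I\|_r\le CN^r\sup_{u\in S}E_uW$. The constant does not depend on $N$ or $W$.
\end{lemma}

\begin{proof}
By a partition of unity we may suppose that $\chi$ is supported in one set $O$ of Lemma \ref{lem:form}. Let $F(x,u)$ be the density of the measure $E_u[W;\bar X_N\in dx]$. It is the convolution of a measure of mass $E_uW$ with the density contributed by the remaining observations. By Proposition \ref{prop:edge}, its $x$-derivatives of order $j\le r$ have $L^1$ norm at most $CN^{j/2}E_uW$. Moreover
\begin{align*}
F(x,u')=F(x,u)\,e^{N(\ell(u',x)-\ell(u,x))}.
\end{align*}
Hence every derivative of $\chi F$ in $(u,x)$ of order at most $r$ has $L^1(dx)$ norm at most $CN^rE_uW$.

This takes care of the constant terms in the integrand. The other terms have the form $\int\chi F\,\ind\{Y\in\epsilon\mathcal B\}dx$, where $\mathcal B$ is the unit ball or the half-line $(-\infty,0]$. For regions the term vanishes when $u\notin V'$, so we need only consider $u$ in a compact part of $V$. Since $\partial_xY$ is surjective, there are smooth vector fields $\Xi_a(u,x,\epsilon)$ on $O$ with $\partial_aY+\Xi_a\cdot\nabla_xY=0$. For any $C^1$ function $F_1$ with compact $x$-support in $O$,
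\begin{align*}
\partial_a\int F_1\,\ind\{Y\in\epsilon\mathcal B\}\,dx
=\int\big(\partial_aF_1+\dv_x(F_1\Xi_a)\big)\ind\{Y\in\epsilon\mathcal B\}\,dx .
\end{align*}
For a smooth function of $Y$ in place of the indicator, this is integration by parts. It passes to the indicator because $\{x:Y\in\epsilon\,\partial\mathcal B\}$ is a null set. Applying it up to $r$ times proves the lemma.
\end{proof}

We use the lemma with $r=1200$. The numerical exponents below are chosen only to make the iteration in Section 6 close.

Take cutoffs $0\le\chi_N\le1$ in $C_c^\infty(G)$ such that on each compact subset of $G$ we have $\chi_N=1$ for all large $N$. Let them run through a fixed exhausting sequence so slowly that, for large $N$, Lemma \ref{lem:form} applies on the support of $\chi_N$ and Lemma \ref{lem:smooth} holds for $\chi_N$ with $C\le N$. Let $\sigma(N_0)$ be the rule which inspects the data at the times $N=N_0,2N_0,4N_0,\dots$ and stops with probability $\chi_N(\bar X_N)$. Uniformly for $u$ in any compact set, and for $N$ among these times,
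\begin{align}\label{eq:wait}
P_u\{\sigma(N_0)>N\}\le Ce^{-aN},\qquad E_u\sigma(N_0)\le N_0+C .
\end{align}

Fix a cutoff $0\le\chi_*\le1$ in $C_c^\infty(G)$ which equals one near $\eta(S)$. Let $S'$ be a compact smooth domain containing $\hat u(\operatorname{supp}\chi_*)$, and write $|\cdot|_r$ for the norm of $C^r(S')$.

\begin{definition}
Let $w_2,\dots,w_{\bar c}$ be nonnegative functions on $S'$ with sum one. The two-stage rule with first stage $k$ and weights $w$ draws $c$ with probability
\begin{align*}
\chi_*(\bar X_k)\,w_c(\hat u(\bar X_k))+(1-\chi_*(\bar X_k))\,\ind\{c=2\},
\end{align*}
and then stops at $\sigma(ck)$.
\end{definition}

For $u\in S$ this rule stops at $ck$, except with exponentially small probability. At each possible stopping time $N$, the probability of arriving there depends only on the first half of the data. So Lemma \ref{lem:smooth} and (\ref{eq:wait}) show that, whatever the weights, the coverage error satisfies
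\begin{align}\label{eq:high}
\|b\|_{1200}\le Ck^{1201}.
\end{align}

For any bounded function $w$ on $S'$, put $\sigma=\sigma(ck)$ and
\begin{align*}
B_{k,c}w(u)=E_u\big[\chi_*(\bar X_k)\,w(\hat u(\bar X_k))\big(\ind\{u\in C_\sigma(\bar X_\sigma)\}-\alpha\big)\big].
\end{align*}
On $S$, the coverage error of a two-stage rule is $\sum_cB_{k,c}w_c$ plus a term $O(e^{-ak})$ which does not depend on the weights.

\begin{lemma}\label{lem:exp}
There are differential operators $\cL_{c,i}$ of order at most $i$, with smooth coefficients on $S$, such that for every $r$
\begin{align}\label{eq:exp}
\Big\|B_{k,c}w-\sum_{i<r}k^{-i/2}\cL_{c,i}w\Big\|_0\le Ck^{-r/2}|w|_r .
\end{align}
They satisfy $\cL_{c,i}=0$ for $i<p$ and $\cL_{c,p}=\kappa c^{-p/2}\cA^*$. If $M$ is compact, then $\int\cL_{c,i}w\,d\pi=0$ for all $i$.
\end{lemma}

\begin{proof}
We first prove (\ref{eq:exp}). Put $N=ck$. By (\ref{eq:wait}), stopping after time $N$ contributes $O(e^{-ak}|w|_0)$. Expand $\chi_*\cdot(w\circ\hat u)$ at $\eta(u)$ to order $r-1$. The remainder contributes $O(k^{-r/2}|w|_r)$. The term with multi-index $\beta$ is the product of $k^{-|\beta|/2}$, a differential operator of order at most $|\beta|$ applied to $w$, and
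\begin{align}\label{eq:mom}
E_u\big[Z_1^\beta\,\chi_N(\bar X_N)\big(\ind\{u\in C_N(\bar X_N)\}-\alpha\big)\big],\qquad Z_1=\sqrt k\,(\bar X_k-\eta(u)).
\end{align}
It suffices to show that (\ref{eq:mom}) has a uniform expansion in powers of $k^{-1/2}$ with smooth coefficients. We may work locally in $u$.

Replace the densities of the two independent normalized stage sums by their expansions from Proposition \ref{prop:edge}. Then integrate out $Z_1$ for fixed $z=\sqrt N(\bar X_N-\eta(u))$. The range $|z|>\log N$ contributes less than any power of $N$, and on the remaining range $\chi_N=1$. Apart from ordinary normal moments, we are left with powers of $k^{-1/2}$ times integrals
\begin{align*}
\int_{|z|\le\log N} Q(z,u)\,\varphi_u(z)\,\ind\{Y(u,\eta(u)+\epsilon z,\epsilon)\in\epsilon\mathcal B\}\,dz ,
\end{align*}
where $Q$ is a polynomial in $z$. Adjoin to $Y$ linear functions of $x-\eta(u)$ so as to obtain a local coordinate system $\tilde Y$ for $x$, and substitute
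\begin{align*}
z'=\epsilon^{-1}\tilde Y(u,\eta(u)+\epsilon z,\epsilon).
\end{align*}
Since $\tilde Y(u,\eta(u),0)=0$, the inverse map $z(z',u,\epsilon)$ is smooth up to $\epsilon=0$. It is affine and invertible in $z'$ at $\epsilon=0$, and its derivatives grow at most polynomially in $z'$. In the new variable the indicator is that of a fixed set. Taylor's formula in $\epsilon$, whose remainder is dominated by a polynomial times a normal density, now gives the expansion.

We next identify the first operators. Let $w$ be smooth, and let $f$ be smooth and supported in the interior of $S$. By Bayes' formula,
\begin{align*}
\int fB_{k,c}w\,d\pi=\int E_u\big[\chi_*(\bar X_k)w(\hat u(\bar X_k))\,\chi_*(\bar X_N)\Gamma_Nf(\bar X_N)\big]\pi(du)+O(e^{-ak}).
\end{align*}
In the notation of (\ref{eq:tail}), $P_u\{\bar X_N\in O\}\le e^{-ND(u_0,u)/2}$ for $u\notin V'$. Thus (A2) allows dominated convergence, even for an improper prior. Lemma \ref{lem:cov} gives
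\begin{align*}
k^{p/2}\int fB_{k,c}w\,d\pi\to\kappa c^{-p/2}\int w\,\cA f\,d\pi .
\end{align*}
Comparison with (\ref{eq:exp}) determines $\cL_{c,i}$ for $i\le p$.

Finally let $M$ be compact. The credible set has posterior probability $\alpha$ at the time of stopping, so $\int B_{k,c}w\,d\pi=0$ for all large $k$. The same then holds for each coefficient of the expansion.
\end{proof}

From now on we assume one of the cases of Theorem \ref{thm:solve}, and we fix a positive solution $\nu\in C^{1600}(M)$ of (\ref{eq:ge}). Given $\delta>0$, there are integers $K,\bar c$ and strictly positive weights $w^0_c\in C^{1600}(S')$ with
\begin{align}\label{eq:w0}
\sum_cw^0_c\,c^{-p/2}=(K\nu)^{-p/2},\qquad
\sum_cw^0_c\Big(\Big|\frac cK-\nu\Big|+\Big|\frac Kc-\frac1\nu\Big|^2\Big)<\delta .
\end{align}
To see this, take $K$ large and $\bar c$ such that $3<K\nu<\bar c$ on $S'$. For each value of $\nu$, a distribution on the integers adjacent to $K\nu$ satisfies (\ref{eq:w0}). Mix into it a small amount of a strictly positive distribution which satisfies the equality. The result extends smoothly to nearby values of $\nu$ by moving mass between $c=2$ and $c=3$. A partition of unity joins these local choices, since the conditions are convex.

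The next lemma says that a small change of these weights produces any small smooth coverage error.

\begin{lemma}\label{lem:control}
The following holds for all large $k$. Let $e\in C^{1200}(S)$ satisfy
\begin{align*}
\|e\|_0\le k^{-2},\qquad\|e\|_{1200}\le k^{100},
\end{align*}
and $\int e\,d\pi=0$ if $M$ is compact. Then there is a two-stage rule with first stage $k$ and weights $w^0+O(k^{-1/2})$ whose coverage error satisfies
\begin{align*}
\|b-e\|_0\le k^{-80},\qquad\|b\|_{1200}\le k^{1600}.
\end{align*}
\end{lemma}

\begin{proof}
By (\ref{eq:w0}) and (\ref{eq:ge}), $\sum_c\cL_{c,p}w_c^0=0$ on $S$. So the weights $w^0$ give the coverage error $b^0+O(k^{-200})$, where
\begin{align*}
b^0=\sum_{p<i<400}k^{-i/2}\sum_c\cL_{c,i}w_c^0,\qquad\|b^0\|_{1200}\le Ck^{-(p+1)/2}.
\end{align*}
We replace $w_2^0$ and $w_3^0$ by $w_2^0+\zeta$ and $w_3^0-\zeta$. This adds $(B_{k,2}-B_{k,3})\zeta$ to the error.

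Put $\cL_i=\cL_{2,i}-\cL_{3,i}$. The operator $\cL_p$ is a nonzero multiple of $\cA^*$, so Theorem \ref{thm:solve} with $r_0=1600$ gives it a right inverse $\cR_1$. Define
\begin{align*}
\zeta_0=\cR_1(e-b^0),\qquad
\zeta_j=-\cR_1\sum_{i=1}^j\cL_{p+i}\zeta_{j-i},\qquad
\zeta=\sum_{j=0}^{399}k^{(p-j)/2}\zeta_j .
\end{align*}
If $M$ is compact, each function to which $\cR_1$ is applied has integral zero, by Lemma \ref{lem:exp}. Since $p+i\le3i$ for $i\ge1$, induction gives
\begin{align}\label{eq:zeta}
|\zeta_j|_r\le C\|e-b^0\|_{r+3j}\qquad(r+3j\le1200).
\end{align}
Apply (\ref{eq:exp}) to $\zeta_j$ with $r=p+400-j$, for which $r+3j\le1200$. By the recursion, all displayed terms cancel except $\cL_p\zeta_0=e-b^0$. Hence
\begin{align*}
\|(B_{k,2}-B_{k,3})\zeta-(e-b^0)\|_0\le Ck^{-200}\|e-b^0\|_{1200}\le Ck^{-100}.
\end{align*}
This gives the first estimate, and (\ref{eq:high}) gives the second.

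It remains to check that the new weights are nonnegative. The interpolation inequality for $C^r$ norms gives
\begin{align*}
\|e\|_{3j}\le C\|e\|_0^{1-j/400}\|e\|_{1200}^{j/400}\le Ck^{-2+j/2}.
\end{align*}
So by (\ref{eq:zeta}),
\begin{align*}
|\zeta|_0\le C\sum_{j=0}^{399}k^{(p-j)/2}\big(k^{-2+j/2}+k^{-(p+1)/2}\big)\le Ck^{-1/2}.
\end{align*}
The weights $w_c^0$ are bounded below on $S'$, and no constant depends on $e$. The lemma follows.
\end{proof}

\section{Exact coverage in curved exponential family}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Assume (A1), (A2), and (A3) or (A3$'$) as appropriate. Let the credible sets have a fixed level $\alpha$ and be of one of the types (a)--(d) of Theorem \ref{thm:solve}. Then the gauge equation (\ref{eq:ge}) has a positive solution $\nu\in C^{1600}(M)$. For every such solution there are nonrandomized stopping times $\tau_n$, defined for all large $n$, with the following properties.
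\begin{quote}
(i) $P_u\{u\in C_{\tau_n}(\bar X_{\tau_n})\}=\alpha$ for every $u\in S$.

(ii) $E_u\tau_n<\infty$ for every $u\in M$.

(iii) The sequence $\tau_n$ has the gauge $\nu$.
\end{quote}
In particular, if $M$ is compact and (A1) holds, then for every smooth positive prior the highest density region of level $\alpha$ can be made an exact confidence region on the whole of $M$.
\end{theorem}

\begin{proof}
The existence of $\nu$ is Theorem \ref{thm:solve} (i). Fix $\delta>0$ and weights as in (\ref{eq:w0}). For large $n$ put
\begin{align*}
k_0=\lfloor n/K\rfloor,\qquad k_{j+1}=k_j^{20},\qquad
\rho_j=k_j^{-2}\ \ (j\ge1),\qquad\rho_0=1-\sum_{j\ge1}\rho_j .
\end{align*}

We first prove (i) for a randomized rule. We construct two-stage rules $\tau^{(j)}$, with first stage $k_j$ and coverage error $b_j$, such that the sums $\Sigma_j=\sum_{i\le j}\rho_ib_i$ satisfy
\begin{align}\label{eq:ind}
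\|\Sigma_j\|_0\le k_j^{-80},\qquad\|b_j\|_{1200}\le k_j^{1600}.
\end{align}
For $j=0$, apply Lemma \ref{lem:control} with $e=0$. Suppose that the rules up to index $j$ have been found, and put $e=-\Sigma_j/\rho_{j+1}$. Then
\begin{align*}
\|e\|_0\le k_{j+1}^2k_j^{-80}=k_{j+1}^{-2},\qquad
\|e\|_{1200}\le k_{j+1}^2k_j^{1600}=k_{j+1}^{82}.
\end{align*}
If $M$ is compact, then $\int e\,d\pi=0$, by (\ref{eq:bayes}) with $f=1$. So Lemma \ref{lem:control} applies with $k=k_{j+1}$ and provides $\tau^{(j+1)}$. Since $\Sigma_{j+1}=\rho_{j+1}(b_{j+1}-e)$, the bounds (\ref{eq:ind}) hold for $j+1$.

Let $\tau_n$ draw an index $j$ with probability $\rho_j$ and then follow $\tau^{(j)}$. At every point of $S$ its coverage error is
\begin{align*}
\sum_{j\ge0}\rho_jb_j=\lim_{j\to\infty}\Sigma_j=0 .
\end{align*}

We next prove (ii) and (iii). By (\ref{eq:wait}), the indices $j\ge1$ contribute at most $\sum_{j\ge1}k_j^{-2}(\bar ck_j+C)$ to $E_u\tau_n$. This is finite for each $u$, and it tends to zero uniformly on $S$. The rule $\tau^{(0)}$ has finite mean and weights $w^0+o(1)$. Also $\hat u(\bar X_{k_0})\to u$ in probability, uniformly on $S$, and $n/\tau_n$ is bounded. By (\ref{eq:wait}) and (\ref{eq:w0}), the upper limit of the left side of (\ref{eq:gauge}) is at most $\delta$. Now let $\delta$ decrease to zero so slowly with $n$ that the construction applies and $k_0\ge\sqrt n$. This gives (iii).

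Finally we remove the randomization. The rule and the credible set use the data only through $(\bar X_N)_{N\ge k_0}$. Given $\bar X_{k_0}$, the first coordinate of $\bar X_{\lfloor k_0/2\rfloor}$ has a continuous distribution by Proposition \ref{prop:edge}, and by sufficiency this distribution does not depend on $u$. Its conditional probability integral transform is known at time $k_0$. Under every $u$ it is uniform and independent of $(\bar X_N)_{N\ge k_0}$. Its binary digits supply all the random choices.
\end{proof}

The next theorem shows that the gauge cannot be chosen differently on a compact manifold. It also explains why we fix one level, and why we restrict to a compact set. It applies to stopping rules of any form.

\begin{theorem}\label{thm:conv}
In (i) and (ii), let $M$ be compact and let the credible sets be regions. Let $\pi_*$ be the unique probability measure with $\int\cA f\,d\pi_*=0$ for all smooth $f$.
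\begin{quote}
(i) Let $\tau_n\ge\sqrt n$ be calibrating on $M$, with $E^\pi\tau_n=O(n)$. Then the measures $E_u[1/\tau_n]\,\pi(du)$, normalized to mass one, converge weakly to $\pi_*$. Consequently $\nu$ is the gauge of a calibrating sequence if and only if it is a positive constant multiple of $d\pi/d\pi_*$.

(ii) Fix the model and $\lambda$. There is a finite-dimensional family of priors outside which no sequence having a gauge is calibrating at two given distinct levels.

(iii) For one-sided bounds and a proper prior, no almost surely finite stopping rule is calibrating on the whole of $M=H\times M'$.
\end{quote}
\end{theorem}

\begin{proof}
We normalize $\pi$ to mass one and begin with (i). Fix a smooth $f$ and $\delta>0$. Outside an event of probability $O(e^{-a\sqrt n})$, all the means $\bar X_N$ with $N\ge\sqrt n$ lie within any prescribed distance of $\eta(u)$. For a small enough distance and large $n$, Lemma \ref{lem:cov} (i) then gives
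\begin{align*}
|\tau_n\Gamma_{\tau_n}f(\bar X_{\tau_n})-\kappa\cA f(u)|\le\delta .
\end{align*}
The left side of (\ref{eq:bayes}) is zero, and so
\begin{align*}
\Big|\kappa\int\cA f(u)\,E_u[1/\tau_n]\,\pi(du)\Big|\le\delta E^\pi[1/\tau_n]+O(e^{-a\sqrt n}).
\end{align*}
By Jensen's inequality $E^\pi[1/\tau_n]\ge a/n$. Hence every weak limit of the normalized measures annihilates the range of $\cA$, and it equals $\pi_*$ by Proposition \ref{prop:ell}. If the sequence has the gauge $\nu$, the limit is also proportional to $\pi/\nu$. The converse statement is Theorem \ref{thm:main}.

For (ii), suppose that a sequence with gauge $\nu$ is calibrating at both levels. Repeat the argument with Lemma \ref{lem:cov} (ii). Since $E_u[(n/\tau_n)^2]\to\nu(u)^{-2}$ uniformly, we obtain
\begin{align*}
\int\nu^{-2}\tilde\cA f\,d\pi=0\quad\text{for all smooth } f .
\end{align*}
The measures annihilating the range of the elliptic operator $\tilde\cA$ form a finite-dimensional space, and $\mu=\pi/\nu^2$ belongs to it. By (i), $\pi/\nu$ is proportional to $\pi_*$. In terms of densities, $\pi$ is therefore proportional to $\pi_*^2/\mu$. Neither $\pi_*$ nor that space depends on $\pi$.

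For (iii), take $f=\arctan h$ in (\ref{eq:bayes}). The posterior law of $h$ is continuous. So $\Gamma_Nf$ is negative for all data in the case of upper bounds, and positive for all data in the case of lower bounds. Thus $\int fb\,d\pi\ne0$.
\end{proof}

\section{Examples}

\subsection{von Mises-Fisher model}

The observation and the parameter both lie on the unit sphere of $\R^{m+1}$, and $\theta(u)=ru$ with known $r>0$. A smooth measure on the sphere has Fourier transform $O(|\xi|^{-m/2})$, so (A1) holds. The reflection which fixes $u$ and reverses its tangent space preserves the model. Hence $T_{abc}=0$, and the solutions of (\ref{eq:gaud}) are
\begin{align}\label{eq:vmf}
\nu\propto\pi_g/\lambda_g^2 .
\end{align}
Thus every smooth positive prior has exact confidence regions on the whole sphere under a suitable stopping time. For highest density regions with respect to area, the gauge must be proportional to the prior density. For likelihood regions it must be inversely proportional to it.

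Let $\lambda$ be area. The finite-dimensional space in the proof of Theorem \ref{thm:conv} (ii) is invariant under rotations, so its densities are polynomials. Calibration at two levels by rules having a gauge therefore requires $1/\pi_g$ to be a polynomial. In particular, a nonuniform von Mises-Fisher prior can be calibrated by such rules at any one level, and at no two.

\subsection{Hyperboloid model}

Here the sphere is replaced by the upper sheet of the unit hyperboloid, and the density is proportional to $e^{-r\langle u,x\rangle}$, with the Lorentz inner product. At the vertex, the characteristic function at $\xi=(\xi_0,\xi')$ is a constant multiple of
\begin{align*}
s^{(1-m)/2}K_{(m-1)/2}(s),\qquad s^2=(r-i\xi_0)^2+|\xi'|^2,\quad\operatorname{Re}s>0,
\end{align*}
where $K_{(m-1)/2}$ is the modified Bessel function. Since $|s|^2\ge r|\xi|$, this is $O(|\xi|^{-m/4})$, and (A1) follows by Lorentz invariance. Reflection again gives $T_{abc}=0$. For any prior and reference measure satisfying (A2) and (A3), the gauge (\ref{eq:vmf}) yields exact coverage on any prescribed compact set.

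\subsection{Behrens-Fisher model}

Each observation is a pair of independent normal variables with unknown means $\mu_1,\mu_2$ and unknown variances $\sigma_1^2,\sigma_2^2$. The parameter of interest is $h=\mu_1-\mu_2$. With the prior $d\mu_1d\mu_2d\sigma_1d\sigma_2/(\sigma_1\sigma_2)$, the equal-tailed credible interval is the classical Behrens-Fisher interval.

For a normal variable $X$, the characteristic function of $(X,X^2)$ is $O(|\xi|^{-1/2})$, which gives (A1). For fixed $u$, the function $e^{D(u,\cdot)}$ is at least a constant times $\prod_i(|\mu_i|+\sigma_i+\sigma_i^{-1})$. This gives (A2) and (A3$'$).

We check condition (d) with $\phi=\sigma_1^2$. The unit normal is
\begin{align*}
\bn=\frac{\sigma_1^2\,\partial_{\mu_1}-\sigma_2^2\,\partial_{\mu_2}}{\sqrt{\sigma_1^2+\sigma_2^2}},
\end{align*}
so $\bn\phi=0$. Minimizing the divergence over the variances shows that $\sigma_1^2(s)=\sigma_1^2+(\mu_1(s)-\mu_1)^2$ along $\gamma_u$. Therefore
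\begin{align*}
\cA\phi=2(\bn\mu_1)^2=\frac{2\sigma_1^4}{\sigma_1^2+\sigma_2^2}>0 .
\end{align*}
By Theorem \ref{thm:main}, for any level and any compact parameter set there is a stopping time of finite mean under which the unmodified Behrens-Fisher interval has exactly its nominal coverage on that set.

\section{Discussion}

For a fixed sample size, the matching equation is a restriction on the prior. In a sequential experiment it becomes an equation for the conformal factor. In the cases of Theorem \ref{thm:solve} this equation can be solved, and no further obstruction appears, either at a higher order or in the passage to exact coverage. The coverage obtained is unconditional, and we make no claim about coverage given the sample size or other statistics.

The result is an existence theorem. We have not estimated how large $n$ must be, and the later rules in the mixture are far too long to carry out. They are selected with total probability $O(k_0^{-40})$, and the first rule alone has coverage error at most $k_0^{-80}$. For moderate samples the natural approach is numerical. The coverage error of a two-stage rule is affine in its weights, so that minimizing its maximum over a grid is a linear program.

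Several questions remain open. For equal-tailed intervals with nuisance parameters the operator $\cA$ is degenerate, and we have solved the gauge equation only under (c) or (d). Marginal regions for a vector parameter of interest should lead to a similar problem. We do not know whether the stopping time can be bounded, or whether the method extends beyond curved exponential families. Finally, Theorem \ref{thm:conv} (ii) concerns sample sizes which are asymptotically deterministic. If $\tau/n$ is allowed to remain random, the moments $E_u[\tau^{-1}]$ and $E_u[\tau^{-2}]$ become separate unknowns, and it may be possible to calibrate several levels at once.

\end{document}
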